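# Rows or Columns: A Short Proof That Core Sequences Can Be Exponentially Harder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of a theorem of Alòs, Ansótegui and Torres. Depending on the cores that its SAT solver returns, their Core-guided algorithm MSAT can turn one MaxSAT instance into two sequences of SAT instances of comparable length, one exponentially harder for resolution than the other. Our instance asks for an $(n+1)\times n$ Boolean matrix with as few ones as possible and with a one in every row and column. If the cores are the rows, $O(n^2)$ resolution steps establish the optimum. If they are the columns, the algorithm builds a pigeonhole formula that needs $2^{\Omega(n)}$ steps. We prove this lower bound, by the method of Beame and Pitassi, for the formula that the algorithm actually generates, extension variables included.

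## 1 Introduction

The Maximum Satisfiability (MaxSAT) problem asks for an assignment that satisfies a set of hard clauses and violates as few soft clauses as possible. Core-guided algorithms, such as OLL (Andres et al. 2012) and PMRes (Narodytska and Bacchus 2014), solve it through repeated calls to a SAT solver. An unsatisfiable call yields a core, which is reformulated so that the lower bound increases. A formula usually has many cores, and the one that is returned shapes all later calls.

Alòs, Ansótegui and Torres showed that, for their algorithm MSAT, this choice can make an exponential difference (Alòs et al. 2026, Theorem 7.3). They place At-Most-One constraints on the rows and columns of a grid. Every row or column then becomes an optimization problem of its own, whose cost is analyzed in a separate lemma. Both sequences have quadratically many cores, and later cores are built on the outputs of earlier ones.

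Our contribution is an instance that makes this analysis unnecessary. We keep the grid, but use At-Least-One constraints and minimize the number of ones. Each row or column is now one hard clause and one core, and the argument becomes the following.

- The $n+1$ rows are disjoint cores. They give the lower bound $n+1$, which is the optimum.
- The $n$ columns are also disjoint cores. Once they are reformulated, the next SAT call asks whether $n$ ones can cover $n+1$ rows. This is the Pigeon-Hole Principle.

Sections 2 and 3 fix the notation and the algorithm, and Section 4 proves the theorem. No earlier result is assumed, not even the hardness of the Pigeon-Hole Principle.

## 2 Preliminaries

**Definition 2.1.** The MaxSAT instances in this paper consist of satisfiable hard clauses and of soft unit clauses of weight 1, called *soft literals*. The *cost* of a model of the hard clauses is the number of soft literals of the instance that it falsifies. The *optimum* is the least cost.

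**Definition 2.2.** A *core* is a set of soft literals that is unsatisfiable together with the hard clauses.

**Definition 2.3.** A *resolution refutation* of a CNF formula $\varphi$ is a list of clauses ending in the empty clause $\Box$. Each clause belongs to $\varphi$ or is the resolvent $A\lor B$ of two earlier clauses $x\lor A$ and $\neg x\lor B$. For unsatisfiable $\varphi$, we write $\mathit{Res}(\varphi)$ for the least number of clauses in a refutation. For a sequence of formulas, $\mathit{Res}$ is the sum over its unsatisfiable members.

## 3 The Algorithm MSAT

We recall MSAT (Alòs et al. 2026, Section 6) for unit weights. It maintains the hard clauses, a list of soft literals (all *active* at first), a counter $F=0$, and the best model $ub$ found so far. It runs the following procedure on the global list of soft literals, which grows during the run.

```
MaxSAT(L):
1  R ← [ ]                                  // waiting cores
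2  loop
3     solve the hard clauses together with the active literals of L
4     if unsatisfiable then
5        take a core Q of these literals, deactivate it, append it to R
6        if F + |R| ≥ cost(ub) then return
7     else
8        update ub;  if R is empty then return
9        while R is not empty do
10          remove a core Q from R;  O ← Substitute(Q);  F ← F + 1
11          MaxSAT(O)                       // cover optimization
12       if F ≥ cost(ub) then return
```

The formulas solved in line 3 form the *sequence* of the run. As in the original theorem, MSAT *can generate* a sequence if it does so for some choice of cores in line 5. We leave out the optional refinement and filtering of cores, and return to them in Remark 4.5.

Substitute$(Q)$ repeatedly replaces two literals $a,b$ by two fresh variables, defined by hard clauses as $a\lor b$ and $a\land b$ (the rules *D4* and *Extension*). It ends with $|Q|$ literals, the last of which stands for the conjunction of $Q$. The negation of that literal becomes a hard clause, and the others form the set $O$ of new active soft literals. Each replacement preserves the number of false literals, so:

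> **(S)** An assignment to the variables of $Q$ that falsifies $r\ge1$ literals of $Q$ has a unique extension to the fresh variables that satisfies the new hard clauses. This extension falsifies exactly $r-1$ literals of $O$.

We use nothing else about Substitute. In particular, the number of comparators and the reification strategy do not matter.

**Lemma 3.1.** *On an instance with optimum $c$, a run finds at most $c$ cores and makes at most $3c+1$ SAT calls.*

*Proof.* Fix an optimal assignment and extend it by (S) at each substitution. It always satisfies the hard clauses, so it falsifies a literal of every core. By (S), it falsifies exactly $c-F$ of the literals that are active or in a waiting core. The waiting cores are disjoint, so there are at most $c-F$ of them, and at most $c$ cores in all.

A satisfiable call either ends one of the at most $c+1$ invocations of the procedure or is directly followed by one of the at most $c$ substitutions. □

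## 4 Row and Column Core-Sequences

### 4.1 A Covering Instance

**Definition 4.1.** For $n\ge2$, the instance $EC_n$ has a variable $x_{i,j}$ for each *cell* $(i,j)$ of a matrix with $n+1$ rows and $n$ columns. Its soft literals are all the $\neg x_{i,j}$, and its hard clauses are

$$\bigvee_{j=1}^{n}x_{i,j}\quad\text{for each row } i,\qquad\qquad \bigvee_{i=1}^{n+1}x_{i,j}\quad\text{for each column } j .$$

This is the minimum edge cover problem for the complete bipartite graph $K_{n+1,n}$. Its optimum is $n+1$: every row needs a one, and the matrix $X^*$ with ones at $(1,1),\dots,(n,n)$ and $(n+1,n)$ is a model. The soft literals of any row or column form a core, because they contradict its hard clause.

**Definition 4.2.** Apply Substitute to each of the $n$ column cores. The SAT instance $\Psi_n$ consists of all hard clauses, old and new, together with the new soft literals as unit clauses.

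By (S), a model of $\Psi_n$ would have a single one in each column. These $n$ ones cannot cover $n+1$ rows, so $\Psi_n$ is unsatisfiable.

### 4.2 The Separation

The next lemma is the lower bound of Haken (1985) in the form that $\Psi_n$ requires. The argument is that of Beame and Pitassi (1996). It applies here because each extension variable depends on one column only.

**Lemma 4.3.** *If $n=2t$ with $t\ge2$, then $\mathit{Res}(\Psi_n)\ge(18/17)^{t}$.*

*Proof.* A *placement* is a set $M$ of $n$ cells in distinct rows and distinct columns. It misses exactly one row. We identify $M$ with the assignment whose ones are the cells of $M$, extended by (S). The only clause of $\Psi_n$ that $M$ falsifies is the clause of the missed row.

Every variable, original or fresh, belongs to one column, and its value depends only on the cell of $M$ in that column. For a clause $C$, let $P(C)$ be the set of cells $(i,j)$ whose choice in column $j$ makes true a literal of $C$ belonging to that column. Then

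$$M \text{ falsifies } C\iff M\cap P(C)=\emptyset. \tag{1}$$

Fix a refutation of $\Psi_n$ with $s$ clauses. Let $\rho$ be a set of $t$ cells in distinct rows and columns, and let $B$ be the $(t+1)\times t$ board of the remaining rows and columns. Call $C$ *wide for $\rho$* if $P(C)$ avoids $\rho$ and contains at least $n(n+1)/18$ cells of $B$.

*For every $\rho$, some clause of the refutation is wide.* Let $D(C)$ be the set of rows missed by the placements that contain $\rho$ and falsify $C$. These are rows of $B$. We have $|D(C)|\le1$ for the clauses of $\Psi_n$, and $|D(\Box)|=t+1$. The set $D$ of a resolvent lies in the union of those of its two premises. Hence the first clause $C$ with $d=|D(C)|>(t+1)/3$ is a resolvent, and $d\le 2(t+1)/3$.

Let $i\in D(C)$, and take a placement $M\supseteq\rho$ that misses $i$ and falsifies $C$. By (1), $P(C)$ avoids $M$, and so avoids $\rho$. Each of the $t+1-d$ rows $i'$ of $B$ outside $D(C)$ contains a cell $(i',j)$ of $M$, and these cells lie in different columns of $B$. Moving one of them from $(i',j)$ to $(i,j)$ gives a placement that contains $\rho$ and misses $i'$, and therefore satisfies $C$. By (1), $(i,j)\in P(C)$. Counting over all $i$ and $i'$,

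$$|P(C)\cap B|\ \ge\ d(t+1-d)\ \ge\ \frac{2(t+1)^2}{9}\ \ge\ \frac{n(n+1)}{18}.$$

*A fixed clause is rarely wide.* Draw the $t$ cells of $\rho$ one at a time, each uniformly among the cells whose row and column are still free. The free cells always include $B$. So, for $C$ to be wide, at every draw at least $n(n+1)/18$ free cells must lie in $P(C)$, and the draw must avoid them. There are at most $n(n+1)$ free cells, so this has probability at most $17/18$ whatever the earlier draws were. Thus $C$ is wide with probability at most $(17/18)^t$.

Some clause is always wide, so $s\cdot(17/18)^t\ge1$. □

**Theorem 4.4.** *For every even $n\ge4$ and every initial model $ub$, Algorithm MSAT on $EC_n$ can generate two complete sequences $\varphi_0,\varphi_1,\dots,\varphi_k$ and $\varphi_0,\varphi'_1,\dots,\varphi'_{k'}$ with $n\le k,k'\le 3n+3$ such that*

$$\mathit{Res}(\varphi_0,\varphi_1,\dots,\varphi_k)\le(n+1)(2n+1)\qquad\text{and}\qquad \mathit{Res}(\varphi'_1,\dots,\varphi'_{k'})\ge(18/17)^{n/2}.$$

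*In particular, $k'\le3k+3$, and the second sequence is exponentially harder for resolution than the first.*

*Proof.* The optimum is $n+1$, so Lemma 3.1 gives $k,k'\le3n+3$. Also $\mathrm{cost}(ub)\ge n+1$, so lines 6 and 12 cannot stop a run that has found at most $n$ cores.

*Sequence 1: rows.* Let the first $n+1$ calls return the rows as cores, which is possible because the rows are disjoint. Then $k\ge n$. Each of these calls is refuted with $2n+1$ clauses, by resolving a row clause against its $n$ soft literals. By Lemma 3.1, all later calls are satisfiable. In fact $X^*$, extended by (S), satisfies them all, since it has a single one in each row.

*Sequence 2: columns.* Let the first $n$ calls return the columns as cores. No active literal remains, so the next call is satisfiable and the columns are substituted in turn. Cover optimization for column $j$ ends after one satisfiable call: put a single one in column $j$, fill the other columns with ones, and extend by (S). After the last column, the algorithm returns to line 3 and solves $\Psi_n$. So $\varphi'_{2n+1}=\Psi_n$, and Lemma 4.3 applies. □

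**Remark 4.5.** The separation survives several variations of the algorithm.

- Row and column cores are minimal, so trimming and minimization leave them unchanged.
- Cores that wait together have equal size, so a filter that keeps only the smallest ones discards nothing.
- If each core is substituted as soon as it is found, the rows still give the optimum and the columns still lead to $\Psi_n$.
- The formula $\Psi_n$ contains all earlier hard clauses. If clauses derived from them by resolution are kept between calls, Lemma 4.3 still bounds the total number of clauses used.

**Remark 4.6.** If one imports a hard formula and relies on the postponement of substitutions, four soft literals $a,b,c,d$ suffice. For an unsatisfiable CNF formula $H$ on other variables, take the hard clauses $\neg a\lor\neg b$, $\neg b\lor\neg c$, $\neg c\lor\neg d$, and $\neg a\lor\neg d\lor C$ for each $C\in H$. The cores $\{a,b\}$ and $\{c,d\}$ give the optimum 2 in four resolution steps. After the core $\{b,c\}$, the next instance is unsatisfiable and becomes $H$ under $a=d=1$, $b=c=0$, so it is at least as hard as $H$. This gap disappears if cores are substituted immediately, whereas in $EC_n$ the reformulation itself creates the hard formula.

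### 4.3 Related Work

The separation, and the idea of obtaining it by processing a grid either by rows or by columns, are due to Alòs et al. (2026). Their instance is the maximum matching problem on the graph for which we use edge cover. Both instances have $\Theta(n^2)$ soft clauses and give a lower bound of $2^{\Omega(n)}$. The two proofs compare as follows.

| | Alòs et al. (2026) | This paper |
|---|---|---|
| Hard constraint per row or column | arc-consistent At-Most-One encoding | one clause |
| Work per row or column | a MaxSAT subproblem (their Lemma 7.2) | one core |
| Cores in a sequence | $\Theta(n^2)$ | $n+1$ |
| Cores of the easy sequence | nested | disjoint, on input literals |
| Bound for the easy sequence | $O(n^3)$ | $O(n^2)$ |
| Pigeonhole lower bound | invoked; auxiliary variables not treated | proved for the generated formula |

Lemma 4.3 contains no new lower bound technique. Placements, the passage from $C$ to $P(C)$, and the clause with $D(C)$ of intermediate size all come from Beame and Pitassi (1996), who build on Haken (1985). We draw the restriction at random where they choose it greedily, and we define $P(C)$ so that it absorbs the extension variables. Lower bounds that tolerate local extension variables are also familiar; see, for example, Alekhnovich et al. (2004).

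Ignatiev et al. (2017) showed that a suitable sequence of cores solves the dual-rail encoding of the Pigeon-Hole Principle in polynomial time, a line continued by Bonet et al. (2021). Their analysis already uses the pigeon clauses as disjoint cores, as our first sequence does, but it also has to optimize over an At-Most-One constraint for each hole. On the practical side, Schidler and Szeider (2025) measure how different OLL reformulations affect running time, and Martins (2026) probes several core sequences before committing to one.

## 5 Conclusions and Future Work

We have shown that an exponential gap between core sequences of MSAT already arises from two partitions of the soft literals into minimal cores, on an unweighted instance with $2n+1$ positive hard clauses. The only property of the reformulation that the proof needs is (S).

Like the original theorem, ours concerns the sequences that the algorithm can generate, and does not predict which one a particular SAT solver will produce. A natural next step is to determine how likely a hard sequence is on $EC_n$ when the soft clauses are shuffled at random.
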